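# Exact Rates of Weight Divergence for Feed-Forward Networks with Fewer Weights than Data Points

Claude

*Autonomous unpublished manuscript*

## Abstract

A network with $k$ adjustable weights, $L$ hidden layers and a bounded non-decreasing squashing function $\sigma$ is asked to approximate functions on $N>k$ points with accuracy $\epsilon$. For continuously differentiable $\sigma$, Kowalczyk showed that the weights must diverge for almost every target. We find the optimal power of $1/\epsilon$ in this divergence for every Hölder smoothness class $s\in(0,\infty]$ of $\sigma$. It is $(N/k-1)/L$ for Lipschitz functions and $(N/k-1)/\lceil L/2\rceil$ for functions with all derivatives bounded. In between, $L$ is replaced by an explicit number within 1 of $Ls/(2s-1)$. For $s<1$, bounded weights can fit the data exactly if $N<ks^{1-L}$, but not if $N>ks^{1-L}$.

The lower bounds hold for every domain and architecture. They are attained on almost every domain in $\mathbf R^k$ by specially built squashing functions, with shared input weights and the other weights preset independently of the target. When all weights are counted as independent, they are attained asymptotically.

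## 1 Introduction

A network can be made to fit more data without new connections in two ways: its weights can grow, or its squashing function can be made irregular. Kowalczyk [5, Theorem 1] proved that a continuously differentiable network with fewer weights than data points needs diverging weights to approximate almost any target. He concluded that the number of weights, their magnitude and the pathology of the squashing function are three forms of complexity that can be traded but not removed. His argument uses Sard's theorem and gives no rates of exchange. In this paper we compute them.

Networks of fixed size that fit arbitrarily many data are well known [8, 10, 13, 14]. The standard lower bound on their weights comes from discretising each weight [1, Chapter 14]. For a Lipschitz squashing function it gives the exponent $(N/k-1)/(L+1)$, and the same covering estimate is still used for smooth activations [7, Lemma C.3]. The closest recent work, by Li, Shen, Yang and Zhang [6], treats approximation of Hölder balls. It determines the logarithm of the necessary magnitude up to a constant factor (see also [3] for bit complexity).

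On a finite domain the best possible logarithm is at most of order $\log(1/\epsilon)$, so the question is precisely the constant. We find that it depends on smoothness in a way that discretisation does not detect. In particular, a smooth squashing function can use only half of the layers to turn magnitude into accuracy.

## 2 Statement of the main results

Throughout, $X=\{x_1,\dots,x_N\}\subset\mathbf R^n$, functions on $X$ are identified with points of $\mathbf R^N$, and $|\cdot|$ is the maximum norm. "Almost every" refers to Lebesgue measure.

A *squashing function* is a bounded non-decreasing function $\sigma:\mathbf R\to\mathbf R$. For $0<s<\infty$ put $r=\lceil s\rceil-1$. The class $\mathcal S_s$ consists of the squashing functions with bounded derivatives up to order $r$ and
$$|\sigma^{(r)}(u)-\sigma^{(r)}(u')|\le C|u-u'|^{s-r}\qquad(u,u'\in\mathbf R)$$
for some $C$. We put $\mathcal S_\infty=\bigcap_s\mathcal S_s$.

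A network $F_w$ has $L\ge1$ hidden layers of finitely many units. Each hidden unit applies $\sigma$ to a weighted sum of the constant 1, the inputs, and outputs of any earlier layers. The output unit computes such a sum without applying $\sigma$. The vector $w\in\mathbf R^p$ lists all weights, including biases.

The accuracy $\epsilon$ runs through $1/2,1/4,1/8,\dots$, while $X$, $\sigma$ and the architecture stay fixed. The network has *$k$ adjustable weights* if, for each $\epsilon$, the vector $w$ is confined to an affine subspace $W_\epsilon$ of dimension at most $k$, chosen independently of the target. This covers the ordinary case $k=p$, as well as preset and shared weights. The magnitude needed for a target $f$ is
$$M_f(\epsilon)=\inf\{\max(1,|w|)\;;\;w\in W_\epsilon,\ |F_w-f|\le\epsilon\},$$
with $\inf\emptyset=\infty$. We always assume $N>k\ge1$.

### 2.1 Approximation with diverging weights

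Let $1\le s\le\infty$, with $1/\infty=0$. A *schedule* of length $\ell$ consists of non-negative numbers $a_0,\dots,a_\ell$ and $g_1,\dots,g_\ell$ such that each step $i$ is of one of two kinds:

- a *pass*: $g_i=0$ and $a_{i-1}\le1+a_i$;
- a *fold*: $0<g_i\le a_i$ and $a_{i-1}+g_i\le1+a_i/s$.

Let $D_s(\ell,a)$ be the largest *gain* $g_1+\dots+g_\ell$ of a schedule with $a_\ell=a$. These schedules form a compact set, so the maximum exists. The *effective depth* is $D_s(L)=D_s(L,1)$. Informally, with weights of size $M$, layer $i$ folds its input $M^{g_i}$ times and emits a signal of amplitude $M^{-a_i}$.

**Proposition 1** *For $1\le s\le\infty$,*
$$\frac{L}{2-1/s}\le D_s(L)\le\frac{L+1}{2-1/s}.$$
*Moreover $D_1(L)=L$ and $D_\infty(L)=\lim_{s\to\infty}D_s(L)=\lceil L/2\rceil$.*

Put $B=1+s^{-1}+\dots+s^{1-L}$ and $u_+=\max(u,0)$, and define
$$\Gamma_s=\frac{N/k-1}{D_s(L)}\quad(s\ge1),\qquad\qquad\Gamma_s=\frac{(N/k-s^{1-L})_+}{B}\quad(s<1).\tag{1}$$

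**Theorem 2** *Let $0<s\le\infty$ and $\sigma\in\mathcal S_s$. For every $X$ and every network with $L$ hidden layers and $k$ adjustable weights, almost every $f$ satisfies*
$$M_f(\epsilon)\ge\epsilon^{-\Gamma_s+o(1)}\qquad(\epsilon\to0).$$

This exponent cannot be increased for any $s$, $L$, $k$ and $N$, as the case $h=1$ of the next theorem shows.

**Theorem 3** *For each $0<s\le\infty$ there is a $\sigma_s\in\mathcal S_s$ with the following property. Let $L,n,h\ge1$ and $k=nh<N$. If $s\ge1$, assume that $h$ divides $N$. Then for almost every $X$ there is a $\sigma_s$-network with $L$ hidden layers and $k$ adjustable weights such that*
$$M_f(\epsilon)\le\epsilon^{-\Gamma_s-o(1)}\quad\text{uniformly in }f\in[0,1]^N.$$
*It has $h+1$ units in the first hidden layer, at most two in each later one, and links only between consecutive layers.*

The adjustable weights here are the input weight vectors of $h$ units. The input weight vector of the remaining first-layer unit is their sum. All other weights depend only on $X$ and $\epsilon$.

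The total number of weights is $p\le(n+3)(h+1)+6L$, so $p/k\to1$ as $n,h\to\infty$. Hence Theorem 2 remains asymptotically sharp, for fixed $L$ and $N/k$, when every weight is counted as independently adjustable.

### 2.2 Exact representation with bounded weights

**Theorem 4** *Let $0<s<1$.*

*(i) Let $k=nh<N<ks^{1-L}$. For almost every $X$, a network as in Theorem 3 computes every $f\in[0,1]^N$ exactly, with $w$ in a bounded subset of one $k$-dimensional affine subspace.*

*(ii) Let $N>ks^{1-L}$. For every $X$, every $\sigma\in\mathcal S_s$ and every network with $L$ hidden layers, the functions computed with $w$ in a $k$-dimensional affine subspace form a set of measure 0.*

## 3 Proofs

Implied constants never depend on $\epsilon$, on the magnitude $M$ or on the target.

### 3.1 Proof of Proposition 1

Put $\theta=1/(2-1/s)$. Increasing $a_L$ preserves the conditions on a schedule. Thus $a_0=0$ and $a_i=g_i=\theta$ for $i\ge1$ gives the lower bound.

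At a fold, add $(1-1/s)$ times the inequality $g_i\le a_i$ to the other defining inequality. This gives
$$(2-1/s)g_i\le1+a_i-a_{i-1},$$
which also holds at a pass. Summation gives the upper bound. For $s=1$, using $g_1\le a_1$ at the first step gives $D_1(L)\le L$.

The choice $a_i=g_i=1$ for odd $i$, and $0$ for even $i$, shows that $D_s(L)\ge\lceil L/2\rceil$. Conversely, $a_L=1$ implies $a_i\le L$ for $i\ge1$. Hence $g_i\le1+L/s$, and also $g_{i-1}+g_i\le1+L/s$, since $g_{i-1}\le a_{i-1}$. Therefore $D_s(L)\le\lceil L/2\rceil(1+L/s)$. Q.E.D.

### 3.2 Proof of Theorem 2

By Proposition 1 we may assume $s<\infty$, and we may also assume $\Gamma_s>0$. Fix $0<\gamma<\Gamma_s$ and $Y>1$. Put $M=\epsilon^{-\gamma}$ and
$$\Omega=\{w\in W_\epsilon\;;\;|w|\le M,\ |F_w|\le Y\}.$$

It suffices to divide $\Omega$ into $O(\epsilon^{-N'})$ cells, for some $N'<N$, on each of which $F_w$ varies by $O(\epsilon)$. The $\epsilon$-neighbourhood of $\{F_w\,;\,w\in\Omega\}$ then has measure $O(\epsilon^{N-N'})$, which is summable. By the Borel–Cantelli lemma, almost every $f$ with $|f|\le Y-1$ has $M_f(\epsilon)\ge\epsilon^{-\gamma}$ for all small $\epsilon$. We then let $Y\to\infty$ and $\gamma\to\Gamma_s$.

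We use the following form of Warren's theorem [12, 9]:

(W) *$m$ polynomials of degree at most $d$ in $k$ real variables take at most $C(k,d)\,m^k$ sign vectors in $\{-,0,+\}^m$.*

Its use in partitioning the weight space of a network follows [2].

**The case $s<1$.** Put $\delta_L=\epsilon/M$ and $\delta_{\ell-1}=\delta_\ell^{1/s}/M$. Then $\delta_1\le\dots\le\delta_L$ and $1/\delta_1=\epsilon^{-(s^{1-L}+\gamma B)}$.

Since $\sigma$ is bounded and monotone, some $O(1/\delta_1)$ points divide $\mathbf R$ into open intervals on which $\sigma$ varies by at most $\delta_1$. Compare every first-layer weighted sum, at every $x\in X$, with these points. Compare every weight with the multiples of $M\delta_1$ in $[-M,M]$. By (W), the outcomes divide $\Omega$ into $O(\delta_1^{-k})$ cells.

On a cell, the weights vary by at most $M\delta_1$ and the first-layer outputs by at most $\delta_1$. Inductively, the weighted sums of layer $\ell\ge2$ vary by $O(M\delta_{\ell-1})$, so its outputs vary by $O(\delta_\ell)$. Finally $F_w$ varies by $O(M\delta_L)=O(\epsilon)$. This settles the case, since $k(s^{1-L}+\gamma B)<N$.

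**The case $s\ge1$.** Write $D$ for $D_s$, and note that $D(0,a)=0$.

**Lemma 5** *$D(\ell,a)$ is non-decreasing in $a$, and for $\ell\ge1$:*

*(a) $D(\ell,a)\ge D(\ell-1,a+1)$;*

*(b) $D(\ell,a)\ge D(\ell-1,a')+g$ if $0\le g\le a$ and $a'=1+a/s-g\ge0$;*

*(c) $D(\ell,a+c)\le D(\ell,a)+c$ for $c\ge0$.*

**Proof.** Monotonicity is clear, and (a) and (b) follow by appending one step. For (c) we use induction on $\ell$. Take an optimal schedule with $a_\ell=a+c$.

If $g_\ell>c$, subtract $c$ from both $g_\ell$ and $a_\ell$. The last step remains a fold, because $s\ge1$.

If $g_\ell\le c$, then $a_{\ell-1}\le(a+1)+(c-g_\ell)$. By induction and (a), the gain is at most $D(\ell-1,a+1)+c\le D(\ell,a)+c$. Q.E.D.

We now refine $\Omega$ in many small stages, treating all layers simultaneously. Fix $\eta>0$ and put $K=\lceil M^\eta\rceil$. A *site* is a pair consisting of a unit and a point of $X$, with the output unit counted as layer $L+1$. Let $z(w)$ denote the weighted sum at a site. Put $d_1=1$ and $d_{\ell+1}=\lceil s\rceil d_\ell+1$.

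For every cell and site we keep a closed interval $I$ containing the values of $z$ on the cell. At stage 0 the only cell is $\Omega$. We take $I=[-CM,CM]$ at hidden sites, for a suitable constant $C$, and $I=[-Y,Y]$ at output sites. Each cell of stage $t$ is divided into cells of stage $t+1$ as follows.

1. At each site, say in layer $\ell$, take a best uniform approximation $P(w)$ to $z(w)$ on the cell by a polynomial of degree at most $d_\ell$. Let $\Delta$ be its error.
2. Divide $I$ into at most $2K$ closed pieces, each having at most $1/K$ of the length of $I$ and at most $1/K$ of the increment of $\sigma$ over $I$.
3. Compare $P$ with the endpoints of the pieces, at all sites together. By (W), this divides the cell into $O(K^k)$ parts. On each part, $z$ stays within $\Delta$ of a single piece $J$. (If $P$ lies outside $I$, take the end piece on that side.)
4. At each site, divide further according to whether $z$ lies in $J$, to its left or to its right. In the first case the new interval is $J$, and we call the step a *cut*. Otherwise it is the part of $I$ on that side within $\Delta$ of $J$, and we call the step a *reset*.

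Step 4 multiplies the number of cells by a constant. The cells need not be semialgebraic, since (W) counts sign vectors on all of $W_\epsilon$. So for fixed $t$, stage $t$ has $O(M^{kt\eta})$ cells. The successive intervals at a site are nested.

**Lemma 6** *Let $0\le\ell\le L$, $a\ge0$ and $t\eta\ge D(\ell,a)+\ell\eta$. On every cell of stage $t$, the output at each site of layers $1,\dots,\ell$ is within $O(M^{-a})$ of a polynomial of degree less than $d_{\ell+1}$. Consequently $\Delta=O(M^{1-a})$ at the sites of layer $\ell+1$.*

**Proof.** The last assertion follows on multiplying by the weights, which are coordinates of $w$ bounded by $M$. For $\ell=0$ we have $\Delta=0$.

Let $\ell\ge1$. By Lemma 5(a) and induction, the assertion holds for the earlier layers, and $\Delta=O(M^{-a})$ in layer $\ell$. Fix a cell and a site of that layer. Let $c$ be the number of cuts there since the last reset, with $c=t$ if there was no reset, and put $g=c\eta$.

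The increment of $\sigma$ over $I$ is $O(M^{-g})$. So if $g\ge a$, a constant polynomial suffices.

Suppose $g<a$, and put $a'=1+a/s-g$. We claim that $I$ has length $O(M^{-a/s})$. If $a'\le0$, this follows from the bound $O(M^{1-g})$ on its length. If $a'>0$, Lemma 5(b) gives
$$(t-c-1)\eta\ge D(\ell-1,a')+(\ell-1)\eta\ge0.$$
Hence there was a reset, made while dividing a cell of stage $t-c-1$. By induction it left an interval of length $O(M^{1-a'})$. After $c$ cuts the length is $O(M^{1-a'-g})=O(M^{-a/s})$, as claimed.

Let $T$ be the Taylor polynomial of $\sigma$ of degree $\lceil s\rceil-1$ at a point $u_0\in I$. On the cell, $|P-u_0|=O(M^{-a/s})$. Since $\sigma$ is Lipschitz and belongs to $\mathcal S_s$,
$$|\sigma(z)-T(P)|\le|\sigma(z)-\sigma(P)|+|\sigma(P)-T(P)|=O(M^{-a}).$$
The degree of $T(P)$ is less than $d_{\ell+1}$. Q.E.D.

To finish, take the least $t$ with $t\eta\ge D(L,1)+1/\gamma+(L+1)\eta$. It does not depend on $\epsilon$. Define $c$ and $g$ as above, now at an output site.

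If $g\ge1/\gamma$, the interval has length at most $2YM^{-g}\le2Y\epsilon$. Otherwise Lemma 5(c) gives
$$(t-c-1)\eta\ge D(L,1+1/\gamma-g)+L\eta.$$
So there was a reset, and by Lemma 6 the last one left an interval of length $O(M^g\epsilon)$. The subsequent cuts reduce this to $O(\epsilon)$.

Thus $F_w$ varies by $O(\epsilon)$ on each cell of stage $t$. There are $O(\epsilon^{-N'})$ cells, where
$$N'=k+k\gamma\,\bigl(D(L,1)+(L+2)\eta\bigr).$$
For small $\eta$ this is less than $N$. Q.E.D.

### 3.3 Proof of Theorem 3 for $s\ge1$

We first state two tools, which are also used in Section 3.4. It suffices to treat points $x_1,\dots,x_N$ drawn independently and uniformly from a cube $[-\rho,\rho]^n$ with $\rho\ge1$. Write $\|u\|$ for the distance from $u$ to the nearest integer. The following lemma is proved in the Appendix.

**Lemma 7** *Fix $R\ge1$ and a set $A\subset\{1,\dots,N\}$ of $m>n$ indices. Let $T>0$ and $0<\delta\le1/8$. Let $1=H_1<\dots<H_R$ be integers whose successive ratios exceed a sufficiently large constant depending on $N$ and $R$. Except with probability*
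$$O\bigl(T^{-n}+\delta^{n-m}(TH_R)^{-n}\bigr),$$
*for all real $y_1,\dots,y_N$ there is a $v\in\mathbf R^n$ with $|v|\le T$ and*
$$\begin{aligned}\|v\cdot x_i-y_i\|&\le1/8&&(i\notin A),\\ \|H_r\,v\cdot x_i\|&\le1/8&&(i\in A,\ r<R),\\ \|H_R\,v\cdot x_i-y_i\|&\le\delta&&(i\in A).\end{aligned}$$

The second tool is the device of Maiorov and Pinkus [8] for storing countably many functions in one sigmoid. Let $\Psi_1,\Psi_2,\ldots\in\mathcal S_s$ be functions, called *blocks*, for which the bounds defining $\mathcal S_s$ are uniform. Suppose that $\Psi_\nu$ is constant on each side of $[-l_\nu,l_\nu]$. Put $u_\nu=l_\nu+2(l_1+\dots+l_{\nu-1})$ and
$$\sigma_s(u)=\sum_\nu\nu^{-2}\,\Psi_\nu(u-u_\nu).\tag{2}$$
Then $\sigma_s\in\mathcal S_s$. On $[-l_\nu,l_\nu]$ the block $\Psi_\nu(u)$ equals $\nu^2\sigma_s(u+u_\nu)$ plus a constant of size $O(\nu^2)$.

Consider a network with weights $O(M)$ whose units apply blocks of index at most $\nu$ to arguments within their intervals. It can therefore be rewritten as a $\sigma_s$-network with the same input weights and all weights $O(\nu^2M+u_\nu)$.

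**The blocks.** For each $L$ fix an optimal schedule. We may assume that $a_0=0$ and that the first step is a fold: delete any initial passes, replace the first $a$ by 0, and append passes with $a_i=1$.

Let $M=2^\mu$ and $b_i=M^{-a_i}$. At a pass, $b_i\le Mb_{i-1}$. At a fold, put $G_i=\lfloor M^{g_i}\rfloor$ and $\omega_i=M^{1-a_{i-1}-g_i}$. Then
$$b_iG_i\le1,\qquad\omega_i\ge b_i^{1/s},\qquad G_i\omega_i\le Mb_{i-1}.\tag{3}$$

Choose a smooth function $\varphi$ of period 1 with $\varphi(y)=y$ on $[-1/8,1/8]$ and $\varphi=0$ on $[3/8,5/8]$. Let $\kappa=\max|\varphi'|$. Choose a smooth $\chi\ge0$ equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. For a fold $i$ and $e\in\{0,1\}$ define
$$\Psi_i^e(u)=b_i\int_0^{u/\omega_i}\chi(y/G_i)\,\bigl(\kappa+e\varphi'(y)\bigr)\,dy.$$
These functions are non-decreasing and constant on each side of $[-2M,2M]$, and
$$\Psi_i^e(\omega_iy)=b_i\bigl(\kappa y+e\varphi(y)\bigr)\qquad(|y|\le G_i).\tag{4}$$

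They are bounded by $O(b_iG_i)=O(1)$. For $r\ge1$ their $r$-th derivatives are $O(b_i\omega_i^{-r})$, and change by $O(b_i\omega_i^{-r}\min(1,|u-u'|/\omega_i))$ between $u$ and $u'$. By (3), $b_i\omega_i^{-r}\le1$ for all real $0\le r\le s$. So these blocks belong to $\mathcal S_s$ uniformly.

List first the block $\int_0^u\chi$, which is the identity on $[-1,1]$. Then, for $\mu=1,2,\dots$, list the above blocks for all $L\le\mu$, and define $\sigma_s$ by (2). The blocks belonging to $\mu$ have $\nu=O(\mu^3)$ and $u_\nu=O(\mu^3M)$. Rewriting therefore turns weights $O(M)$ into weights $O(\mu^6M)$.

**The network.** We extract oscillations from monotone units by subtraction, as Sontag does [10], and compose them, as Telgarsky does [11]. Let $v_1,\dots,v_h$ satisfy $|v_j|\le T=G_1/(hn\rho)$. The first layer consists of the units $\Psi_1^1(\omega_1v_j\cdot x)$ and the unit $\Psi_1^0(\omega_1\sum_jv_j\cdot x)$. By (4), the sum of the first $h$ outputs minus the last is $b_1z_1$, where
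$$z_1(x)=\sum_{j=1}^h\varphi(v_j\cdot x).$$

Suppose that $b_{i-1}z_{i-1}$ is a signed sum of the outputs of layer $i-1$, and that $|z_{i-1}|\le1$ on $X$.

- At a pass, multiply it by $b_i/b_{i-1}$ and apply the identity block. This gives $b_iz_i$ with $z_i=z_{i-1}$.
- At a fold, multiply it by $G_i\omega_i/b_{i-1}$ and apply $\Psi_i^1$ and $\Psi_i^0$. The difference is $b_iz_i$ with $z_i=\varphi(G_iz_{i-1})$.

The output is $16z_L=16M\,b_Lz_L$. All weights are $O(M)$.

**Loading a target.** Divide the indices into $h$ groups $A_j$ of size $m=N/h>n$. Let $R$ be the number of folds. Let $H_r$ be the product of the numbers $G_i$ belonging to the second through $r$-th folds. Then $T\asymp M^{g_1}$ and $TH_R\asymp M^{D_s(L)}$, and the ratios $H_{r+1}/H_r$ tend to infinity with $\mu$.

Apply Lemma 7 to each $A_j$ with
$$\delta=\bigl(\mu^2M^{-nD_s(L)}\bigr)^{1/(m-n)}=M^{-1/\Gamma_s+o(1)}.$$
The exceptional probability is $O(\mu^{-2})$. So for almost every $X$ the conclusion holds for all large $\mu$, and we may assume $\delta\le1/16$. Given $f\in[0,1]^N$, obtain $v_j$ from the lemma with $y_i=f(x_i)/16$ for $i\in A_j$ and $y_i=1/2$ otherwise.

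At a point $x$ of group $j$, all terms of $z_1(x)$ except the $j$-th vanish. Each number $H_r\,v_j\cdot x$, for $r\le R$, is within $1/8$ of an integer. The $G_i$ are integers, so by induction the signal $z$ after the $r$-th fold is the representative of $H_r\,v_j\cdot x$ modulo 1 in $[-1/8,1/8]$. This verifies the assumption $|z_{i-1}|\le1$, and it gives $|16z_L-f|\le16\delta$.

Taking the least large $\mu$ with $16\delta\le\epsilon$ gives weights at most $\epsilon^{-\Gamma_s-o(1)}$. Only $v_1,\dots,v_h$ depend on $f$. Q.E.D.

### 3.4 Proof of Theorem 3 for $s<1$, and of Theorem 4

The first layer writes the digits of the target into a thin Cantor set. The later layers expand this set by monotone maps, as in Lebesgue's space-filling curve.

**Decoding.** Put $E_j=2^{-j^2}$ and $Q_j=E_{j-1}/E_j=2^{2j-1}$. For a sequence $d$ of integer digits $0\le d_j<Q_j$ and for $\beta\ge1$, write
$$\langle d\rangle_\beta=\sum_{j\ge1}d_jE_j^\beta.$$
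Since $\sum_{i>j}(Q_i-1)E_i=E_j$, every number in $[0,E_j]$ equals $\langle d\rangle_1$ for some $d$ with $d_1=\dots=d_j=0$.

Let $\beta>1$, $\beta'\ge1$ and $\beta'>s\beta$. If $d$ and $d'$ first differ at $j$, with $d_j>d'_j$, the same identity gives
$$\langle d\rangle_\beta-\langle d'\rangle_\beta\ge(1-2^{1-\beta})E_j^\beta,\qquad0\le\langle d\rangle_{\beta'}-\langle d'\rangle_{\beta'}\le E_{j-1}^{\beta'}=O(E_j^{s\beta}).$$
So the map $\langle d\rangle_\beta\mapsto\langle d\rangle_{\beta'}$ is non-decreasing and $s$-Hölder, with some constant $C$. The formula
$$\pi(u)=\inf_d\bigl(\langle d\rangle_{\beta'}+C(u-\langle d\rangle_\beta)_+^s\bigr)$$
extends it to $[0,1]$ with both properties. We continue $\pi$ by constants outside $[0,1]$.

Take a rational $\tau\in(s,1)$ and put $\beta_\ell=\tau^{\ell-L}$, so that $\beta_L=1$. For $\ell<L$, let $\pi_\ell$ be the function $\pi$ for the pair $(\beta_\ell,\beta_{\ell+1})$.

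**Encoding.** Take a rational $\lambda>N/k$ and put $T_j=E_j^{-\lambda}$. Let $\psi_j$ have period 1, equal $q$ within $1/(4Q_j)$ of $q/Q_j$ for $q=0,\dots,Q_j-1$, and be linear in the gaps. Its Lipschitz constant is at most $2Q_j^2$.

**Lemma 8** *For almost every $X$ there is a $j_0$ with the following property. Given digit sequences $d(x)$, $x\in X$, with $d_j(x)=0$ for $j<j_0$, there are $v_1,\dots,v_h\in\mathbf R^n$ with $|v_c|\le1/(hn\rho)$ and*
$$\psi_j(T_j\,v_c\cdot x)=d_j(x)\qquad(x\in X,\ j\ge1,\ j\equiv c\bmod h).$$

**Proof.** Put $r_j=1/(8n\rho\,Q_jT_j)$. For $j>h$ apply Lemma 7 with $R=1$, $m=N$, $\delta=1/(8Q_j)$ and $T=T_jr_{j-h}/2\asymp Q_j^{\lambda h-1}$. The exceptional probabilities are $O(Q_j^{N-\lambda k})$, which is summable. So for almost every $X$ the conclusion holds for all $j$ from some $j_0>h$ on. Increase $j_0$ until $r_{j_0-h}\le1/(hn\rho)$.

Start with all $v_c=0$. For $j=j_0,j_0+1,\dots$ and $c\equiv j\bmod h$, add to $v_c$ a vector of norm at most $r_{j-h}/2$ so that
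$$\|T_j\,v_c\cdot x-d_j(x)/Q_j\|\le1/(8Q_j)\qquad(x\in X).$$
For $j<j_0$ this inequality holds at the start.

For every $j$, the later changes of $v_c$ total at most $(r_j+r_{j+h}+\cdots)/2\le r_j$. They move $T_jv_c\cdot x$ by at most $1/(8Q_j)$. The limit vectors therefore give the required digits, and they satisfy $|v_c|\le r_{j_0-h}$. Q.E.D.

**The blocks.** Let $J$ be a positive integer. If $\lambda<\beta_1$, we also allow $J=\infty$. Put
$$\Phi_c(u)=\sum_{j\le J,\ j\equiv c\bmod h}E_j^{\beta_1}\psi_j(T_ju),\qquad\Lambda=1+\sum_{j\le J}2Q_j^2E_j^{\beta_1-\lambda}<\infty.$$
Each $\Phi_c$ has Lipschitz constant at most $\Lambda$. Put $M=\Lambda^{1/B}$, $b_L=1/M$ and $b_\ell=b_{\ell+1}^{1/s}/M$, so that $b_1=1/\Lambda$. The blocks are:

- the functions $u$ and $u+b_1\Phi_c(u)$ on $[-1,1]$, continued by constants;
- the functions $b_{\ell+1}\,\pi_\ell\bigl(u/b_{\ell+1}^{1/s}\bigr)$ for $\ell<L$.

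All of them are non-decreasing and constant on each side of $[-1,1]$. Their suprema and $s$-Hölder constants have a bound independent of $J$. We divide them by that bound, which changes the weights below only by a constant factor.

List these blocks for all $L,h,\tau,\lambda,J$ by a diagonal enumeration, and define $\sigma_s$ by (2). With the other parameters fixed, the blocks for a finite $J$ have indices $O(J^2)$. Rewriting thus multiplies the bound on the weights by $O(J^4)$, or by a constant when $J=\infty$.

**The network.** Given $f\in[0,1]^N$, write $E_{j_0-1}f(x)=\langle d(x)\rangle_1$ with $d_j(x)=0$ for $j<j_0$. Take $v_1,\dots,v_h$ from Lemma 8. Let $\bar d(x)$ be $d(x)$ with the digits after the $J$-th replaced by 0.

The first layer applies $u+b_1\Phi_c(u)$ to $v_c\cdot x$, and the identity block to $\sum_cv_c\cdot x$. Subtracting the last output from the sum of the others gives $b_1\langle\bar d(x)\rangle_{\beta_1}$.

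The single unit of layer $\ell+1$ multiplies $b_\ell\langle\bar d\rangle_{\beta_\ell}$ by $M$ and applies its block, producing $b_{\ell+1}\langle\bar d\rangle_{\beta_{\ell+1}}$. The output unit multiplies by $M/E_{j_0-1}$. All weights are $O(M)$, and the error is at most $E_J/E_{j_0-1}$. It is 0 when $J=\infty$.

Suppose first that $N/k<s^{1-L}$. Choose $\tau$ and $\lambda$ with $N/k<\lambda<\beta_1$, and take $J=\infty$. This proves Theorem 4(i), and also Theorem 3 in this range, where $\Gamma_s=0$.

Suppose next that $N/k\ge s^{1-L}$. Then $\lambda>\beta_1$ and $\Lambda\le1+2JQ_J^2E_J^{\beta_1-\lambda}$. The least $J$ giving error at most $\epsilon$ has $E_J=\epsilon^{1+o(1)}$ and $JQ_J=\epsilon^{-o(1)}$. The weights are therefore at most
$$\epsilon^{-(\lambda-\beta_1)/B-o(1)}.$$
Letting $\lambda\downarrow N/k$ and $\tau\downarrow s$ sufficiently slowly as $\epsilon\to0$ completes the proof of Theorem 3.

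Finally, an exactly computed $f$ has bounded $M_f(\epsilon)$ when $W_\epsilon$ does not vary with $\epsilon$. So Theorem 4(ii) follows from Theorem 2. Q.E.D.

## 4 Discussion of results

The three forms of complexity in [5] obey an exact law. With weights of magnitude $\epsilon^{-\gamma+o(1)}$, the limiting number of real data per adjustable weight is
$$1+\gamma D_s(L)\quad(s\ge1),\qquad\qquad s^{1-L}+\gamma\,(1+s^{-1}+\dots+s^{1-L})\quad(s<1).$$
For example, take $N=2k$ and four hidden layers. The optimal magnitude is $\epsilon^{-1/2+o(1)}$ in $\mathcal S_\infty$ and $\epsilon^{-1/4+o(1)}$ in $\mathcal S_1$, and it is bounded in $\mathcal S_{3/4}$.

The halving of the depth requires both bounded higher derivatives and monotonicity. The function $\sigma_1$ of Section 3.3 is monotone and infinitely differentiable, yet it has effective depth $L$. The periodic function $\varphi$ has all derivatives bounded. Used directly as the activation, it allows $G_i=M$ in every layer, so the same loading argument again gives effective depth $L$.

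With one hidden layer, the first case of Section 3.2 does not use continuity. Hence no squashing function, however irregular, improves on the exponent $N/k-1$. With two hidden layers, Theorem 4(i) shows that the divergence in [5, Theorem 1] can fail for every Hölder exponent below 1.

The constructions show what is best possible in each smoothness class. They make no claim for a particular function such as the logistic sigmoid. We leave open whether "almost every $X$" can be replaced by "every $X$ in general position", and whether bounded weights suffice when $N=ks^{1-L}$.

## 5 Appendix: Proof of Lemma 7

The argument is the classical combination of transference with a union bound. We use Khinchin's flatness theorem (see [4]): *if a compact convex body in $\mathbf R^J$ contains no integer point, then for some non-zero $\xi\in\mathbf Z^J$ the function $y\mapsto\xi\cdot y$ varies on the body by at most a constant $C(J)$.*

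Write the required inequalities as $\|v\cdot u_j-y'_j\|\le\delta_j$ for $j=1,\dots,J$, where each $u_j$ is one of the vectors $H_rx_i$. If they have no solution with $|v|\le T$, then the body
$$\{(v\cdot u_j-y'_j+e_j)_j\;;\;|v|\le T,\ |e_j|\le\delta_j\}$$
contains no integer point. Hence there is a non-zero $\xi\in\mathbf Z^J$ with
$$|\xi_j|\le C/\delta_j\ \text{ for all }j,\qquad\Bigl|\sum_j\xi_ju_j\Bigr|\le C/T.\tag{5}$$
This condition does not involve the targets, so it remains to bound its probability.

Write $\sum_j\xi_ju_j=\sum_iq_ix_i$ by collecting the coefficients of each $x_i$. Let $b$ be the largest $|\xi_j|$ among the $m$ inequalities of the third kind. All the other $\xi_j$ are $O(1)$. Since the ratios $H_{r+1}/H_r$ are large, the last non-zero term of each $q_i$ is at least twice the sum of the absolute values of its earlier terms. Thus $|q|\ge1$ and $|q|\ge bH_R/2$.

For fixed $\xi$, condition on all points except one with the largest $|q_i|$. The second inequality in (5) then has probability $O((T|q|)^{-n})$. There are $O(1)$ vectors $\xi$ with $b=0$, and $O(b^{m-1})$ for each $b\ge1$. Since $m>n$, the total probability is
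$$O\Bigl(T^{-n}+(TH_R)^{-n}\sum_{1\le b\le C/\delta}b^{m-n-1}\Bigr)=O\bigl(T^{-n}+\delta^{n-m}(TH_R)^{-n}\bigr).$$
Q.E.D.
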